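# Typical pure Nash equilibria under endogenous information: Minority Games with linear payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the pure Nash equilibria of the minority game when the information is the real market history and agents allow for their own influence on it. We consider an odd number $N\to\infty$ of agents, each choosing one of two random look-up tables on $P\asymp N$ histories, with linear payoffs averaged over infinite time. With probability tending to one, the equilibria form a fraction $\exp[-(K+o(1))\ln^2N]$ of all profiles, where $K\simeq17.18$. In almost all of them the market has period $\simeq8.24\ln N$ and the total loss $\sigma^2$ tends to 1, its least possible value. These equilibria also contain a second, almost unvisited cycle of $\simeq26.12\ln N$ histories. If almost any one agent deviates, the market settles inside that cycle, up to $O(\ln\ln N)$ histories. The constants are explicit and do not depend on $P/N$.

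---

In large systems of interacting agents it is customary to neglect the influence of one individual on aggregate quantities. The minority game (MG) [1] is a standard example where this fails. Challet, Marsili and Zecchina [2,3] showed that agents who ignore their own contribution to the aggregate action do not reach a Nash equilibrium, and that a correction of relative size $N^{-1/2}$ changes their collective behavior. With exogenous information, the pure equilibria are the local minima of the total loss $\sigma^2$. Their mean number was computed by De Martino and Marsili [4].

This Letter concerns a second influence of the individual. In the original MG the information is the string of the last $M$ outcomes, so an agent who decides one outcome also changes what everybody sees afterwards. The corrected learning rule of Refs. [2,3] leaves this effect out, because it evaluates the unused strategy on the histories that actually occurred. Simulations of that rule give periodic orbits visiting about $\sqrt P$ of the $P=2^M$ histories. The analytic theories of real histories [5,6] also deal with learning agents. Renault, Scarsini and Tomala [7] described equilibria of a bounded-recall minority game through the de Bruijn graph, but their players design their strategies freely. As far as we know, nobody has asked what the equilibria of the MG with random strategies look like once this second influence is included.

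We restrict ourselves to this static question, and we give all pure equilibria the same weight. No claim is made about which of them a learning process selects.

We find that a typical equilibrium is asymptotically perfectly efficient, and that its period is logarithmic in $N$. Its structure resembles the trigger strategies of repeated games [8], although the tables are random: one deviation moves the market permanently to a different cycle.

The model is that of Ref. [2]. A *state* is a word $\mu\in\{\pm1\}^M$. Deleting its first letter and appending a sign gives the two edges out of $\mu$ in the de Bruijn graph. A *cycle* is a directed cycle without repeated states, and $\langle\cdot\rangle_E$ is the average over the states of a cycle $E$. Each of $N$ agents, with $N$ odd, has two tables $a^\mu_{\pm,i}$ whose entries are independent fair signs. A *profile* $s\in\{\pm1\}^N$ gives the aggregate action $A^\mu(s)=\sum_ia^\mu_{s_i,i}$. The market starts from an arbitrary deterministic state $\mu_0$ and appends $\operatorname{sign}A^\mu$ at each step. It ends on a cycle $C(s)$, of length $\tilde P$. The long-run payoffs and the total loss are

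$$u_i(s)=-\langle a_{s_i,i}A(s)\rangle_{C(s)},\qquad \sigma^2=-\sum_iu_i=\langle A^2\rangle_{C(s)}\ge1.\tag{1}$$

An *equilibrium* is a profile in which no agent can increase $u_i$ by flipping $s_i$, the cycle being recomputed after the flip.

We let $N\to\infty$ with $\alpha=P/N$ in a fixed compact subset of $(0,\infty)$. Constants in $O(\cdot)$ may depend on this set, and all statements are for large $N$. Throughout, $n=\ln N$, so that $M=n/\ln2+O(1)$.

Let $I$ and $J$ be the Legendre transforms of $\psi_1(t)=\ln\cosh t$ and $\psi_2(t)=\ln(\cosh t\cosh3t)$. Let $x_*\in(0,1)$ be the solution of $I(x_*)=J(1-x_*)$, and call the common value $c$. With $y_*=1-x_*$, $t_1=I'(x_*)$ and $t_2=J'(y_*)$, put

$$\kappa=\frac{t_2}{c(t_1+t_2)}\simeq8.24,\qquad \kappa'=\frac{t_1}{c(t_1+t_2)}\simeq26.12 .\tag{2}$$

Numerically $1/(2c)\simeq17.18$. The proofs use only the bounds $0.24<x_*<0.241$ and $c>0.029$ [9].

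**Theorem.** *With probability tending to one, the following hold.*

*(i) The number $\mathcal N$ of equilibria satisfies*
$$\ln\mathcal N=N\ln2-\frac{n^2}{2c}+O(n\ln n).$$

*(ii) All but a fraction $N^{-\ln n}$ of the equilibria have*
$$\tilde P=\kappa n+O(\sqrt{n\ln n}),\qquad\sigma^2=1+O(\ln^2n/n).$$

*(iii) Apart from such a fraction, each equilibrium also has a cycle $C'$ of length $\kappa'n+O(\sqrt{n\ln n})$, sharing $O(\ln n)$ states with $C(s)$, with $\langle A^2\rangle_{C'}=9+O(\ln^2n/n)$. For all but $3N/n$ agents, the cycle reached when that agent alone deviates has $O(\ln n)$ states outside $C'$.*

The constants can be understood as follows. Suppose that $|A|=1$ on $C$ and that deviations lead to a cycle $C'$ on which $|A|=3$. An agent then earns about $0$ if she stays and about $-1$ if she deviates. Fluctuations of her tables overturn this ranking with probability about $\exp\{-\min_x[\,|C|I(x)+|C'|J(1-x)]\}$, which must be of order $1/N$. Keeping $|A|$ bounded costs a factor $N^{-1/2}$ per state, so the most numerous equilibria of this kind minimize $|C|+|C'|$. This gives Eq. (2). We must prove that no other arrangement is cheaper, and that this one occurs for typical tables.

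We begin with the upper bound. Fix $s$, and write $C=C(s)$, $L=|C|$ and $w^\mu=|A^\mu|$. A state is *tight* if $w^\mu=1$ and *slack* otherwise. The edge out of $\mu$ that does not append $\operatorname{sign}A^\mu$ is *wrong*. For an agent with used table $a$ and unused table $b$, put

$$p^\mu=a^\mu\operatorname{sign}A^\mu,\qquad q^\mu=-b^\mu\operatorname{sign}A^\mu .$$

Her deviation changes the sign of $A^\mu$ exactly when $w^\mu=p^\mu=q^\mu=1$. We then say that $\mu$ is *reversed*. A cycle is *live* if it takes the wrong edge at its reversed states and nowhere else. After the deviation the market ends on a live cycle $D$, and her gain is

$$g=\langle pw\rangle_C+\langle q(w-p)\rangle_D-1.\tag{3}$$

The reversed set depends on $q$ only at states where $w-p=0$. Hence, if $q$ is uniform and independent of $p$, then *given $p$ and the reversed set, the second average in Eq. (3) is a weighted sum of independent fair signs.*

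Two facts about the graph will be used repeatedly. There are $2^\ell$ closed walks of length $\ell$ with a marked starting state. A walk of given length at most $M$ is determined by its endpoints.

Put $\Lambda=200n$. A cycle is *quiet* if its length is at most $\Lambda$ and $w\le4\Lambda$ on it. Let $U$ be the union of the quiet cycles. Fix $\delta\in(0,1)$ so that $(2+\delta\sqrt P)/\sqrt N\le1/64$. The vector $A$ is *regular* if $|U|\le40n$ and every cycle of length $\ell>\Lambda$ has $w\ge1+\delta\sqrt\ell$ on at least half of its states.

**Claim 1.** *The vector $A$ is regular with probability at least $1-e^{-19n^2}$, and for all $V$*

$$\Pr(|U|\ge V)\le2\,(320\Lambda/\sqrt N)^V.\tag{4}$$

Consider a connected component with $v$ states of a union of cycles. It contains a cycle of length at most $v$, so we can choose a root for it among fewer than $2^{v+1}$ states. It is then specified by a tour of a spanning tree, in at most $4^{2v-2}$ ways. Summing over component sizes, there are at most $64^V$ unions of cycles with $V$ states. The $w^\mu$ are independent and $\Pr(w^\mu\le t)\le(t+1)/\sqrt N$. This gives Eq. (4).

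Some cycle of length $\ell$ violates the second condition with probability at most $4^\ell[(2+\delta\sqrt\ell)/\sqrt N]^{\ell/2}$. This is at most $N^{-\ell/10}$ for $\ell\le\sqrt N$, and at most $2^{-\ell}$ for all $\ell\le P$. Summing over $\ell>\Lambda$ completes the proof. ∎

A quiet cycle is determined by its length and by every $M$th state on it. For regular $A$ there are therefore at most $\Lambda|U|^{\Lambda/M+1}=n^{O(1)}$ quiet cycles. *This scarcity is what limits the possible arrangements.* We fix $r=\lceil K_0\ln n\rceil$, with $K_0$ so large that the number of quiet cycles times $(4/5)^r$ is at most $n^{-2}$ for every regular $A$.

**Claim 2.** *There is a constant $\gamma\in(0,1)$ with the following property. If $A$ is regular, $E$ is a cycle that is not quiet, $v^\mu\ge w^\mu-1$, and the $\epsilon^\mu$ are independent fair signs, then $\Pr(\langle\epsilon v\rangle_E>3)\ge\gamma$.*

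If $\ell=|E|\le\Lambda$, one weight exceeds $3\ell$ and the probability is at least $1/4$. Otherwise at least $\ell/2$ weights are $\ge\delta\sqrt\ell$. Decreasing the weights of a sum of fair signs at most doubles its tail probabilities [10]. The probability is therefore at least half the probability that $\lceil\ell/2\rceil$ fair signs sum to more than $3\sqrt\ell/\delta$. The central limit theorem bounds this below. ∎

Call a law of $(p,q)$ *admissible* if $q$, $p|_U$ and $p|_{U^c}$ are independent and the first two are uniform. Call $A$ *deterring* if it is regular, $C$ is quiet, and $\Pr(g>0)\le n^3/N$ under some admissible law.

**Claim 3.** *If $A$ is regular but not deterring, then $\Pr(s\text{ is an equilibrium}\mid A)\le e^{-\gamma n^3/5}$.*

Reveal the agents in order. Given $A$ and the tables of agents $j<i$, the vector $q_i$ is uniform and independent of $p_i$. The $p_i^\mu$ are independent, with means $(w^\mu-\sum_{j<i}p_j^\mu)/(N-i+1)$.

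Suppose that $C$ is not quiet and $i\le n^3$. These means are at least $-2n^3/N$, and the event $\langle p_iw\rangle_C>1$ is increasing in $p_i$. Independent signs of mean $-2n^3/N$ are at total variation distance $O(n^3\sqrt P/N)=o(1)$ from fair signs. By Claim 2 the event has probability at least $\gamma/2$. The second average in Eq. (3) is symmetric, so agent $i$ gains with conditional probability at least $\gamma/4$. The bound follows.

Suppose that $C$ is quiet. By Hoeffding's inequality for sampling without replacement [11], the means are $O(N^{-1/3})$ for all $\mu\in U$ and $i\le N/2$, except with probability $e^{-N^{1/4}}$. As long as this holds, the conditional law of $(p_i,q_i)$ has density at least $1/2$ with respect to an admissible law. Agent $i$ then gains with probability at least $n^3/(2N)$, and the bound follows again. ∎

The central step is a lower bound on $\Pr(g>0)$ that holds however the deviations are routed. Let $L_1$ and $L_3$ be the numbers of tight and slack states of $C$, and let $W$ be the sum of $w$ over the slack ones. For a law $\nu$ on $\{\pm1\}^2$, let $\mathcal K(\nu)$ be its relative entropy with respect to the uniform law.

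**Claim 4.** *Let $A$ be deterring and $0\le x\le1/4$. There is a quiet cycle $C'$ with at most $11r$ tight states for which the following holds. Let $W'$ be the sum of $w-3$ over the slack states of $C'$. Let $2/5\le y\le4/5$, and let $\nu$ be a law of one pair $(p,q)$ with*
$$\mathbb E_\nu p=z\in[0,\tfrac12],\qquad\mathbb E_\nu q\ge\tfrac1{10},\qquad\mathbb E_\nu[q(3-p)]\ge y.$$
*If*
$$\frac{xL_1+zW}{L}+y+\frac{W'}{10|C'|}\ge1,\tag{5}$$
*then, uniformly in these choices,*
$$L_1I(x)+L_3\,\mathcal K(\nu)+|C'\setminus C|\,J(y)\ge n-O(\ln n).\tag{6}$$

We work under an admissible law with $\Pr(g>0)\le n^3/N$. We first select $C'$ and then bias the tables on $C\cup C'$.

A *trap* is a quiet cycle at least $3/5$ of whose edges are wrong. Put $\theta=(1+x)/4\le5/16$. Since $2(5/16)^{3/5}<1$, there is a constant $\ell_0$ with $\sum_{\ell>\ell_0}2^\ell(5/16)^{3\ell/5}\le1/4$. Let $B$ be the set of states on traps of length at most $\ell_0$, so that $|B|=O(1)$. Let $F$ be the event that no state of $B$ is reversed and that, in addition:

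- if $L\ge10r$, exactly $\lfloor\theta m\rfloor$ of the $m$ tight states of $C\setminus B$ are reversed;
- if $L<10r$, all tight states of $C$ are reversed.

Two distinct cycles through one state have total length greater than $M$, because the two orders of traversing them give different walks with the same endpoints. In the second case, every trap meeting $C$ therefore has length at least $M/2$, and $B\cap C=\emptyset$.

Let $\Delta$ be the relative entropy of Bernoulli$(\theta)$ with respect to Bernoulli$(1/4)$. Then $\Delta\le\frac{16}3(\theta-\frac14)^2\le\frac1{48}$, and in both cases

$$\Pr(F)\ge e^{-L_1\Delta-O(\ln n)}\ge N^{-5/6-o(1)}.\tag{7}$$

We make three estimates conditional on $F$.

First, a trap of length $\ell$ is live with probability at most $\theta^{3\ell/5}$, and it is never live if $\ell\le\ell_0$. The exception is a trap meeting $C$ when $L<10r$. For these the bound is $\theta^{3\ell/5-10r}$, with $\ell\ge M/2$. So some trap is live with probability at most $1/4+o(1)$.

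Second, being live prescribes at each tight state whether it is reversed. When $L\ge10r$ and $m\ge20$, the reversals on $C\setminus B$ are independent variables with parameter $\lfloor\theta m\rfloor/m\in[1/5,5/16]$, conditioned on an event of probability at least $1/(m+1)$. A quiet cycle with more than $r$ tight states, not counting those of $C$ when $L<10r$, is thus live with probability $O(n)(4/5)^r$. By the choice of $r$, no such cycle is live, except with probability $o(1)$.

Third, given the reversed set, $\langle pw\rangle_C\ge-1$ with probability at least $1/2$, because $p$ is still fair on the slack states of $C$. If $D$ is not quiet, Claim 2 then gives $g>0$ with probability at least $\gamma/2$. But $\Pr(g>0\mid F)=o(1)$ by Eq. (7). So $D$ is quiet, except with probability $o(1)$.

There are only $n^{O(1)}$ quiet cycles. Hence there is a quiet cycle $C'$, not a trap, with

$$\Pr(D=C'\mid F)\ge n^{-O(1)}.\tag{8}$$

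It has at most $11r$ tight states, and at most $r$ if $L\ge10r$.

Now fix any reversed set that is compatible with $F$ and gives $D=C'$. At the unreversed states of $C\cup C'$ the pairs $(p,q)$ are independent. They are uniform on four outcomes at slack states, and on the three outcomes other than $(1,1)$ at tight states. At a cost $e^{-O(r)}$ in probability we prescribe:

(a) $(-1,1)$ at the unreversed tight states of $C'$;

(b) $(1,1)$ at $11r$ slack states of $C'$, or at all of them if there are fewer;

(c) if $L\ge10r$, the value $p=1$ at $2r$ unreversed states of $C$ not used in (a), with $q=-1$ at tight states and $q=1$ at slack states.

The remaining unreversed states of $C\cup C'$ form four classes, to which we assign target laws.

- On the tight states of $C$, take $p$ of mean $x$ and an independent fair $q$, conditioned on $(p,q)\ne(1,1)$. The mean of $p$ is then $\bar p=(3\theta-1)/(1-\theta)\le0$, and $\theta+(1-\theta)\bar p=x$.
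- On the slack states of $C\setminus C'$, and separately on those of $C\cap C'$, take $\nu$.
- On the slack states of $C'\setminus C$, take the law proportional to $e^{tq(3-p)}$ with $\psi_2'(t)=y$. Its relative entropy is $J(y)$, the mean of $q(3-p)$ is $y$, and the mean of $q$ is $\tanh3t\ge y/4\ge1/10$.

In each class we prescribe how many times each outcome occurs. We round the expected numbers down and give the remainder to $(1,-1)$ in the tight class and to $(1,1)$ in the others. Rounding does not decrease the mean of $p$, nor that of $q$ in the slack classes. It changes the sum of $q(3-p)$ by $O(1)$.

By Stirling's formula, a class costs its size times the relative entropy of its target law, plus $O(\ln n)$. By the chain rule for relative entropy, the tight class and $F$ together cost at most $L_1I(x)+O(\ln n)$. Together with Eq. (8), all the prescriptions hold with probability at least $\exp[-\Sigma-O(\ln n)]$, where $\Sigma$ is the left side of Eq. (6).

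It remains to show that they make a gain likely enough. Condition on them, so that the states within each class are exchangeable.

On $C$, compare $pw$ with the target $1$ at reversed states, $\bar p$ at other tight states, and $zw$ at slack states. If $L<10r$, every target is met in expectation and the targets sum to at least $xL_1+zW$. If $L\ge10r$, they sum to at least $xL_1+zW-O(1)$. Then (a) loses at most $r$ in total, while (c) gains at least $2r$. In both cases
$$\mathbb E\sum_Cpw\ge xL_1+zW.$$

On $C'$, write $q(w-p)=q(3-p)+q(w-3)$ at slack states. A reversed state contributes $0$, a state in (a) contributes $2$, and a state in (b) contributes $2+(w-3)$. If (b) exhausts the slack states, the sum is at least $\frac45|C'|+\frac25+W'$, because $C'$ is not a trap. Otherwise the tight states and the states in (b) exceed $y$ per state by a total of at least $4r$, which absorbs the rounding. In both cases
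$$\mathbb E\sum_{C'}q(w-p)\ge y|C'|+\frac{W'}{10}+\frac25.$$

Eq. (5) now gives $\mathbb Eg\ge2/(5\Lambda)$. Since $g\le8\Lambda$, we have $g>0$ with conditional probability at least $1/(20\Lambda^2)$. Thus $n^3/N\ge\exp[-\Sigma-O(\ln n)]$, which is Eq. (6). ∎

**Claim 5.** *Every deterring $A$ has $|U|\ge n/c-O(\ln n)$. Suppose also that $|U|\le n/c+k\ln n$ for a constant $k$. Then the estimates in (ii) hold, there is a cycle $C'$ as in the first sentence of (iii), and both $L_3$ and $|U\setminus(C\cup C')|$ are $O(\ln n)$.*

Let $\nu_{z,\lambda}$ be the law under which $p$ has mean $z$ and, given $p$, $q$ has mean $\lambda(3-p)$. Then $\mathbb Eq=\lambda(3-z)$, $\mathbb E[q(3-p)]=\lambda(10-6z)$, and
$$\mathcal K(\nu_{z,\lambda})=I(z)+\tfrac{1+z}2I(2\lambda)+\tfrac{1-z}2I(4\lambda).$$
Put $f=L_3/L$. Since $W\ge3L_3$, Eq. (5) holds whenever $(1-f)x+3fz+y\ge1$. We choose parameters that satisfy this, with $y\le y_*$ and

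$$(1-f)I(x)+f\,\mathcal K(\nu)\le c-f/2000.\tag{9}$$

For $f\le3/4$, take $x=(x_*-0.3f)/(1-f)$, $y=y_*$ and $\nu=\nu_0:=\nu_{0.1,\,0.082}$. This law has $\mathbb E[q(3-p)]=0.7708$ and $\mathcal K(\nu_0)<0.0371$. The left side of Eq. (9) is convex in $f$ and equals $c$ at $f=0$. At $f=3/4$ it is less than $\frac14I(0.064)+\frac34(0.0371)<0.0284$. Eq. (9) follows.

For $f>3/4$, take $x=0$, $y=0.55$, $z=0.15/f$ and $\lambda=0.55/(10-6z)$. All arguments $v$ of $I$ are at most $1/4$, where $I(v)\le0.506v^2$. The left side of Eq. (9) is thus at most
$$0.506\left[\frac{0.0225}f+\frac{0.3025f^2}{10f-0.9}\right].$$
This is convex and less than $0.0283$ at both $f=3/4$ and $f=1$. Eq. (9) follows again.

Eqs. (6) and (9) give $c|U|-L_3/2000\ge n-O(\ln n)$. This proves the first assertion. Under the additional hypothesis it also gives $L_3=O(\ln n)$.

Now use $\nu_0$ with general $x\le1/4$ and $2/5\le y\le0.77$. We have $xL_1+W/10\ge xL+W/60$. Put $V'=|U|-L$. Claim 4 gives

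$$L\,[I(x)-c]+V'\,[J(y)-c]\ge-O(\ln n)\quad\text{if}\quad x+y+\frac W{60L}+\frac{W'}{10|C'|}\ge1.\tag{10}$$

Taking $(x,y)=(x_*+h,\,y_*-h)$ with $h=\pm\sqrt{\ln n/n}$ yields $Lt_1-V't_2=O(\sqrt{n\ln n})$. Hence $L$ and $V'$ equal $\kappa n$ and $\kappa'n$ to this accuracy.

Finally, let $C'$ be the cycle that Claim 4 provides for $x=x_*$. Eq. (6) with $y=y_*$ gives $|C\cup C'|\ge n/c-O(\ln n)$, so $|U\setminus(C\cup C')|=O(\ln n)$. Also $|C\cap C'|\le L_3+11r$. Now use Eq. (10) with $y=y_*-h$, where
$$h=\min\left\{\frac1{100},\ \frac W{60L}+\frac{W'}{10|C'|}\right\}.$$
It forces $h=O(\ln n/n)$, so $W$ and $W'$ are $O(\ln n)$. These bounds give the stated values of $\langle A^2\rangle_C$ and $\langle A^2\rangle_{C'}$. ∎

For such $A$ we can also locate the deviation cycles $D_i$ of the actual agents. Since $\langle p_iw\rangle_C\ge-2$, Claim 2 applies to every agent whose $D_i$ is not quiet. Given all the $p_i$ and all the reversed sets, these agents gain independently, each with probability at least $\gamma$. An equilibrium with more than $N/n$ of them has conditional probability at most $e^{-\gamma N/n}$.

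If $(p,q)$ is uniform on $U$, some quiet cycle with more than $r$ tight states is live with probability at most $1/n$. Conditioning on $A$ multiplies the probability of any event about the tables on $U$ by at most $N^{|U|}=e^{O(n^2)}$. By Chernoff's bound, more than $2N/n$ agents have such a cycle with probability at most $e^{O(n^2)-N/(3n)}$. For every remaining agent,
$$|D_i\setminus C'|\le r+L_3+|U\setminus(C\cup C')|=O(\ln n).$$

We combine these estimates with Claims 1, 3 and 5, using $1/(2c)<18$. For each profile $s$,

$$\Pr(s\text{ is an equilibrium})\le e^{-n^2/(2c)+O(n\ln n)}.\tag{11}$$

Moreover, for each constant $k$, the constants in (ii) and (iii) can be chosen so that

$$\Pr(s\text{ is an equilibrium violating (ii) or (iii)})\le e^{-n^2/(2c)-(k/2-40)\,n\ln n}.\tag{12}$$

We turn to the lower bound. From now on $L=\lceil\kappa(n+\ln n)\rceil$ and $L'=\lceil\kappa'(n+\ln n)\rceil$. An *exit* of a cycle is a state reached from it by an edge not belonging to it. Steering each exit of $C$ to $C'$ along a prescribed path would cost a factor of about $1/P$ per exit, which would change the constant in (i). We therefore let the paths merge by chance. A *cylinder* is an event fixing some of the signs $\tau^\mu$, where $\tau^\mu$ is the letter appended at $\mu$.

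**Claim 6.** *There are disjoint cycles $C$ and $C'$ of lengths $L$ and $L'$, and a disjoint union $R$ of cylinders, each fixing at most $\sqrt N/n^2$ signs outside $C\cup C'$, with the following properties. In each cylinder, the fixed signs lead from $\mu_0$ into $C$ and from every exit of $C$ into $C'$. Under fair signs, $\Pr(R)\ge e^{-O(n\ln n)}$.*

Call a subword of length $\lfloor M/5\rfloor$ a *block*. Two independent uniform cyclic words of lengths $L$ and $L'$ are *generic* if their $L+L'$ blocks are distinct and none occurs in $\mu_0$. This has probability $1-O(n^22^{-M/5})$. Generic words define disjoint cycles $C$ and $C'$. Fix a first word for which the pair is generic with probability $1-o(1)$.

Let $H$ be the union of $C$ and a shortest path from $\mu_0$ to $C$. Each state of $H$ is a suffix of $\mu_0$ followed by a subword of the first word, so $H\cap C'=\emptyset$ in the generic case. Fixing the signs along the path costs at most a factor $1/P$.

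Let $X_t$ be the walk that starts at an exit and appends independent fair letters. For $t<M/2$, the state $X_t$ begins with a subword of the first word, at least two blocks long, followed by a letter that does not continue it. By genericity these states are distinct and lie outside $H$. For $t\ge M/2$, $X_t$ equals a given state, or a given earlier $X_{t'}$, with probability at most $2^{-\min(t,M)}$. So for $T\le\sqrt P$,

$$\Pr(X\text{ meets }H\text{ or itself by time }T)\le T^2/P+O(n^2/\sqrt P).\tag{13}$$

An orbit driven by fair signs has the law of this walk until it meets itself or a state whose sign is already fixed.

Put $d=\lfloor\sqrt P/n^3\rfloor$. From the first exit, append $d$ fair letters and then the first $M$ letters of the random second word. By Eq. (13), this walk avoids $H$ and itself with probability $1-o(1)$. It meets $C'$ by time $d$ with probability at most $(d+1)L'/P$. We can therefore fix a generic second word for which both requirements hold with probability at least $1/2$. With probability at least $1/(2P)$, the orbit of the first exit then avoids $H$ and enters $C'$ at a time in $(d,d+M]$.

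Treat the other exits in turn, with $T=M\lfloor d/M^3\rfloor$. The states $X_M,X_{2M},\dots,X_T$ are independent and uniform. One of them lies on the first orbit with probability at least $Td/(2MP)\ge n^{-O(1)}$, and the bound (13) is of smaller order. So each orbit reaches $C'$ or an earlier orbit within $T$ steps, before meeting $H$ or itself, with conditional probability at least $n^{-O(1)}$.

The successful explorations are disjoint cylinders. Each fixes at most $2M+d+LT\le\sqrt N/n^2$ signs, and their total probability is at least $n^{-O(L)}/(2P^2)$. ∎

Two typical profiles share half of their tables, so their aggregate actions are strongly correlated. The next claim deals with this correlation.

**Claim 7.** *Let $S$ be a set of $O(n)$ states with prescribed values $\hat A^\mu\in\{\pm1,\pm3\}$. Let $R$ be a disjoint union of cylinders, each fixing at most $\sqrt N/n^2$ signs outside $S$, with probability $\pi\ge e^{-n^2}$. Say that $s$ realizes these data if $A(s)=\hat A$ on $S$ and, for one of the cylinders, $\tau^\mu A^\mu(s)\ge3$ at all its fixed states. With probability tending to one, at least $2^NN^{-|S|/2}\pi^4e^{-O(n)}$ profiles realize the data.*

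As in Ref. [2], write $a^\mu_{s,i}=\omega_i^\mu+s\xi_i^\mu$ and $\Omega^\mu=\sum_i\omega_i^\mu$. We condition on $\omega$. The $A^\mu(s)$ are then independent, and $A^\mu(s)-\Omega^\mu$ is a sum of $N_\mu$ fair signs, where $N_\mu=\#\{i:\omega_i^\mu=0\}$.

Since $\Omega^\mu+N$ is Binomial$(2N,1/2)$, Tusnády's inequality [12] provides independent standard normals $Z^\mu$ with $|\Omega^\mu-Z^\mu\sqrt{N/2}|\le1+(Z^\mu)^2/8$. With probability $1-o(1)$:

- $|Z^\mu|\le2\sqrt n$ and $|N_\mu-N/2|\le\sqrt{Nn}$ for all $\mu$;
- $\sum_{\mu\in S}(Z^\mu)^2=O(n)$;
- the indicator vectors of the sets $\{i:\omega_i^\mu=0\}$, $\mu\in S$, are linearly independent modulo 2.

By Cramér's estimate [13], a sum of $m$ fair signs is at least $v\sqrt m$ with probability $\Phi(-v)[1+O((1+|v|^3)/\sqrt m)]$ for $|v|\le m^{1/6}$, where $\Phi$ is the normal distribution function. Therefore
$$\Pr(\pm A^\mu\ge3\mid\omega)=\Phi(\pm Z^\mu)\,[1+O(n^{3/2}/\sqrt N)].$$
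The condition outside $S$ thus has conditional probability $(1+o(1))G(Z)$, where $G(Z)=\Pr(\operatorname{sign}(Z+Z')\in R\mid Z)$ and $Z'$ is an independent copy of $Z$.

Borell's reverse hypercontractive inequality [14] states that standard Gaussian vectors $Z,Y$ with correlation $\rho\in[0,1)$ satisfy
$$\Pr(Z\in\mathcal B,\,Y\in\mathcal B')\ge[\Pr(Z\in\mathcal B)\Pr(Y\in\mathcal B')]^{1/(1-\rho)}.$$
Take $Y=(Z+Z')/\sqrt2$, so that the exponent is less than 4. With $\mathcal B=\{G<\pi^4/N\}$ and $\mathcal B'=\{\operatorname{sign}Y\in R\}$ we get $\Pr(Z\in\mathcal B)^3\le1/N$. Using the local limit theorem on $S$, we conclude that with probability $1-o(1)$

$$\chi:=\Pr(s\text{ realizes the data}\mid\omega)\ge N^{-|S|/2}\pi^4e^{-O(n)}.\tag{14}$$

This probability does not depend on $s$.

For the conditional second moment, choose $s$ and $s'$ independently and uniformly. Let $k_\mu$ count the agents with $s_i\ne s_i'$ and $\omega_i^\mu=0$. We may assume that $|k_\mu-N_\mu/2|\le N^{0.6}$ for all $\mu$, since this fails with probability at most $2Pe^{-2N^{0.2}}=o(\chi^2)$.

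Write $A=A^\mu(s)$ and $A'=A^\mu(s')$. Then $(A+A')/2-\Omega^\mu$ and $(A-A')/2$ are independent sums of $N_\mu-k_\mu$ and $k_\mu$ fair signs. For odd $a,a'$ of modulus at most $n\sqrt N$, Stirling's formula gives, conditionally on $\omega$,

$$\frac{\Pr(A=a,\,A'=a')}{\Pr(A=a)\Pr(A'=a')}=2\cdot\mathbf 1\{a-a'\equiv2k_\mu\ (\mathrm{mod}\ 4)\}\,[1+O(N^{-1/3})].\tag{15}$$

The states of $S$ therefore contribute a factor $(1+o(1))2^{|S|}$ if all their $k_\mu$ are even, and $0$ otherwise. By linear independence, they are all even with probability $2^{-|S|}$.

Outside $S$ we record only whether $A\le-3$, $|A|=1$ or $A\ge3$. Each of these sets is a union of pairs $\{4j-1,4j+1\}$, and each has probability at least $N^{-3}$. Values of modulus above $n\sqrt N$ are negligible. By Eq. (15), the two recorded values have a density $\phi$ with respect to the product of their laws that satisfies $|\phi-1|\le\varepsilon=O(N^{-1/3})$.

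For nonnegative functions $f_1,f_2$ of the two values, each of mean one,
$$\mathbb E[f_1f_2]\le1+\varepsilon\|f_1-1\|_1\|f_2-1\|_1\le e^{\varepsilon\mathbb E[f_1\ln f_1]+\varepsilon\mathbb E[f_2\ln f_2]}\le\|f_1\|_{1/(1-\varepsilon)}\|f_2\|_{1/(1-\varepsilon)}.$$
The first step uses that $\phi-1$ has zero marginals, the second is Pinsker's inequality, and the third is Jensen's. Such a hypercontractive bound extends to independent pairs, one coordinate at a time [15].

Hence, if the condition outside $S$ has probability $\chi_0$, it holds for both profiles with probability at most $\chi_0^{2-2\varepsilon}$. This is $(1+o(1))\chi_0^2$, because $\chi_0\ge e^{-O(n^2)}$. The number of realizing profiles thus has conditional second moment $(1+o(1))(2^N\chi)^2$. Chebyshev's inequality and Eq. (14) prove the claim. ∎

We apply Claim 7 to the data of Claim 6, with $|\hat A|=1$ on $C$, $|\hat A|=3$ on $C'$, and signs that follow the two cycles. In a realizing profile, no single agent can alter a route or leave $C'$. An agent who reverses no state of $C$ has $D=C$, and her gain is $\langle(1-p)(q-1)\rangle_C\le0$. Any other agent has $D=C'$, and her gain is
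$$g_0=\langle p\rangle_C+\langle q(3-p)\rangle_{C'}-1.$$

Since the signs are prescribed, $g_0$ depends only on her own two tables and on which of them she uses. Put $n'=n+\ln n$ and $\beta=\kappa t_1n'=\kappa't_2n'$. The function $\ell\,\psi_j(\beta/\ell)$ decreases in $\ell$, so Chernoff's bound gives
$$\Pr(g_0\ge0)\le e^{-\beta+L\psi_1(\beta/L)+L'\psi_2(\beta/L')}\le e^{-n'[\kappa I(x_*)+\kappa'J(y_*)]}=\frac1{Nn}.$$

With probability at least $1-2/n$, therefore, $g_0<0$ for every agent and both of her choices. Then *every realizing profile is an equilibrium*. Since $L+L'=n/c+O(\ln n)$, this gives the lower bound in (i). Markov's inequality and Eq. (11) give the upper bound. Markov's inequality and Eq. (12), with $k$ large, then give (ii) and (iii). This completes the proof of the Theorem. ∎

We can now measure how much the influence on the history matters. Call a profile a *fixed-history equilibrium* if no agent gains when her alternative payoff is averaged over the unchanged cycle $C(s)$. This is the comparison made by the corrected scores of Ref. [2]. Apply Claim 7 with $S$ the single all-plus state, $\hat A=1$ there, and $R$ the cylinder that leads to it from $\mu_0$ by appending plus signs. Every realizing profile is a fixed-history equilibrium. With probability tending to one, such profiles thus make up a fraction at least $N^{-O(1)}$ of all profiles. By (i), *almost no fixed-history equilibrium is a Nash equilibrium*.

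The Theorem does not contradict the law $\tilde P\propto\sqrt P$ observed for learning agents [2], but it shows that such periods are exceptional among equilibria. It is also an asymptotic statement. The two cycles occupy about $34\ln N$ states, which is more than $P$ in small simulations.

In summary, we have counted the pure Nash equilibria of the linear-payoff MG with real histories and determined the form of a typical one. Efficiency appears although it was not imposed, because two cycles with $|A|=1$ and $|A|=3$ are, to leading order, the cheapest way for random tables to deter all $N$ agents. The payoff $\operatorname{sign}A$, mixed equilibria, and the question of whether a natural learning rule reaches these states remain open.

---

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. **84**, 1824 (2000); cond-mat/9904392.

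[3] M. Marsili, D. Challet and R. Zecchina, Physica A **280**, 522 (2000); cond-mat/9908480.

[4] A. De Martino and M. Marsili, *Replica symmetry breaking in the minority game*, cond-mat/0007397.

[5] D. Challet and M. Marsili, *Relevance of memory in minority games*, cond-mat/0004196.

[6] A. C. C. Coolen, *Generating functional analysis of minority games with real market histories*, cond-mat/0410335.

[7] J. Renault, M. Scarsini and T. Tomala, Math. Oper. Res. **32**, 873 (2007).

[8] J. W. Friedman, Rev. Econ. Stud. **38**, 1 (1971). The idea of weighing outcomes of a repeated game by the volume of strategies that sustain them appears, for public-goods games, in A. J. Stewart and J. B. Plotkin, arXiv:1407.1022.

[9] One has $I(x)=\sum_{j\ge1}x^{2j}/[2j(2j-1)]$. This gives $0.029<I(0.24)<0.02909$ and $I(0.241)>0.0293$. Also $0.02911<0.76\cdot0.077-\psi_2(0.077)\le J(0.76)\le I(0.076)+I(0.228)<0.02912$.

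[10] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991), Theorem 4.4.

[11] W. Hoeffding, J. Amer. Statist. Assoc. **58**, 13 (1963).

[12] A. Carter and D. Pollard, *Tusnády's inequality revisited*, Ann. Statist. **32**, 2731 (2004).

[13] V. V. Petrov, *Sums of Independent Random Variables* (Springer, 1975), Chapter VIII.

[14] C. Borell, Math. Z. **180**, 225 (1982). See also E. Mossel, R. O'Donnell, O. Regev, J. Steif and B. Sudakov, Israel J. Math. **154**, 299 (2006).

[15] R. Ahlswede and P. Gács, Ann. Probab. **4**, 925 (1976).
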